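# Pontryagin's principle for a semilinear parabolic equation by summation of spike perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the minimum principle of Raymond and Zidani for semilinear parabolic control problems without state constraints. The hypotheses are theirs. The distributed and boundary controls lie in $L^q$ and $L^r$, with $q>N/2+1$ and $r>N+1$. The data are $C^1$ in the state and grow at most linearly in the control, and the state derivatives of the nonlinearities in the equation are bounded below. The proof cuts the time interval into slices, perturbs the control on one slice at a time, and adds the cost increments. The sum of the remainders tends to zero by comparison and dominated convergence.

**Keywords**

Minimum principle, Semilinear parabolic equations, Unbounded controls, Comparison principle.

## 1 INTRODUCTION

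Consider a bounded open set $\Omega\subset\mathbb R^N$, $N\ge2$, with smooth boundary $\Gamma$, and a time $T>0$. Put $Q=\Omega\times]0,T[$ and $\Sigma=\Gamma\times]0,T[$. The operator $Ay=-\sum_{i,j}D_j(a_{ij}(x)D_iy)$ has regular, symmetric, uniformly elliptic coefficients, and $y_0\in C(\bar\Omega)$ is given. Problem (P) is to minimize

$$J=\int_QF(y,u)\,dxdt+\int_\Sigma G(y,v)\,dsdt+\int_\Omega\ell(y(T))\,dx\tag{1}$$

subject to

$$\frac{\partial y}{\partial t}+Ay+f(y,u)=0\ \text{ in }Q,\qquad\frac{\partial y}{\partial n_A}+g(y,v)=0\ \text{ on }\Sigma,\qquad y(0)=y_0.\tag{2}$$

A control $(u,v)\in L^q(Q)\times L^r(\Sigma)$ is admissible if $u\in K_U$ and $v\in K_V$ almost everywhere. Here $K_U,K_V\subset\mathbb R$ are closed, and

$$q>\frac N2+1,\qquad r>N+1.\tag{3}$$

The hypotheses are those of (Raymond and Zidani, 1996). They involve constants $M_1\geq0$ and $C_0\in\mathbb R$, and a nondecreasing function $\eta:\mathbb R^+\to\mathbb R^+$.

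**(A1)** The functions $f,F\in C(\mathbb R^2)$ are $C^1$ in their first variable, with
$$|f|+|F|+|F'_y|\le M_1(1+|u|)\eta(|y|),\qquad C_0\le f'_y\le M_1(1+|u|)\eta(|y|).$$

**(A2)** The pair $g,G$ has the same properties, with $v$ in place of $u$.

**(A3)** $\ell\in C^1(\mathbb R)$.

**(A4)** $\inf(\mathrm P)\in\mathbb R$.

The main result of Raymond and Zidani is Theorem 2 below. Their proof rests on a $C(\bar Q)$ estimate for linear equations that is uniform over unbounded coefficients, obtained by duality and analytic semigroups in (Raymond and Zidani, 1999). This estimate makes the perturbed states and a family of intermediate adjoint states converge uniformly, so that a spike can be shrunk to a Lebesgue point.

A single spike is delicate to handle because its cost increment must be divided by its measure. We avoid this division by adding the increments of $n$ spikes that tile the cylinder. The corresponding state increments $z_1,\dots,z_n$ are dominated through one positive *linear* operator, and this gives
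$$\sum_j|z_j|\le M,\qquad\max_j|z_j|\to0\quad\text{a.e.}$$
Remainders of size $o(|z_j|)$ therefore have a sum that tends to zero.

The argument uses a single adjoint state. It needs no continuity or uniform convergence of states, no derivative of the control-to-state map, no Lebesgue points and no Lyapunov convexity theorem. The inequalities (3) serve only to make the states and the adjoint state bounded (see Remark 2).

Sections 2.1 and 2.2 derive what is needed about the equations from the basic $L^2$ theory, so no result of Raymond and Zidani is assumed. The summation is carried out in Section 2.3.

## 2 COMPARISON RESULTS FOR THE STATE EQUATION

### 2.1 Linear equation

To treat the interior and the boundary together, let $X$ be the disjoint union of $Q$ and $\Sigma$, with the measures $dxdt$ and $dsdt$. We write $|B|$ for the measure of $B\subset X$. Set
$$\mathcal L=L^q(Q)\times L^r(\Sigma)\subset L^2(X),\qquad E=C([0,T];L^2(\Omega))\cap L^2(0,T;H^1(\Omega)),$$
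$$W=W(0,T;H^1(\Omega),(H^1(\Omega))')=\{z\in L^2(0,T;H^1(\Omega)):\ z_t\in L^2(0,T;(H^1(\Omega))')\}.$$
An element of $L^2(0,T;H^1(\Omega))$ is regarded as a function on $X$ by taking its trace on $\Sigma$. An inequality between elements of $E$ that holds a.e. in $Q$ also holds a.e. on $\Sigma$, and a.e. in $\Omega$ at time $T$.

For $z\in W$ and $h\in L^2(X)$, the notation $Lz=h$ means that

$$\int_0^T\langle z_t,\varphi\rangle\,dt+\int_Q\sum_{i,j}a_{ij}D_izD_j\varphi=\int_Xh\varphi\qquad\text{for all }\varphi\in L^2(0,T;H^1(\Omega)).\tag{4}$$

Thus $Lz$ stands for $z_t+Az$ in $Q$ and for $\partial z/\partial n_A$ on $\Sigma$. We use the following standard facts.

**(F1)** $W$ embeds continuously in $E$, and integration by parts in time is valid in $W$. For $z\in W$,
$$2\int_0^t\langle z_t,z^+\rangle=\|z^+(t)\|^2_{L^2(\Omega)}-\|z^+(0)\|^2_{L^2(\Omega)}$$
(see Wachsmuth, 2016).

**(F2)** For $\zeta\in H^1(\Omega)$ and $\varepsilon>0$, we have $\|\zeta\|_{L^2(\Gamma)}^2\le\varepsilon\|\nabla\zeta\|_{L^2(\Omega)}^2+C_\varepsilon\|\zeta\|^2_{L^2(\Omega)}$. With the Aubin–Lions lemma, this makes $W\to L^2(X)$ compact. For $\mu\in\mathbb R$, the problem $Lz=\mu z+h$, $z(0)=z_0$ has a unique solution in $W$, which depends linearly and continuously on $(h,z_0)\in L^2(X)\times L^2(\Omega)$ (Lions, 1969, 1971).

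**(F3)** With $\sigma=2(N+2)/N$ and $\tau=2(N+1)/N$,
$$\|z\|_{L^\sigma(Q)}+\|z\|_{L^\tau(\Sigma)}\le C\|z\|_E$$
(Ladyzhenskaya et al., 1968, Chapter II, §3).

From now on $\lambda=|C_0|$.

**Lemma 1.** *Let $z\in W$ satisfy $z(0)\le0$ and $Lz\in L^2(X)$, and let $0\le h\in L^2(X)$. If $Lz\le\lambda z+h$ a.e. on the subset $\{z>0\}$ of $X$, then*
$$\|z^+\|_E^2\le C\int_Xhz^+,\tag{5}$$
*with $C$ independent of $z$ and $h$. In particular, $z\le0$ if $h=0$.*

*Proof.* Take $\varphi=z^+1_{]0,t[}$ in (4). With $\nu$ the ellipticity constant, (F1) gives
$$\tfrac12\|z^+(t)\|^2_{L^2(\Omega)}+\nu\int_0^t\|\nabla z^+\|^2_{L^2(\Omega)}\le\lambda\int_0^t\Big(\|z^+\|^2_{L^2(\Omega)}+\|z^+\|^2_{L^2(\Gamma)}\Big)+\int_Xhz^+.$$
Absorb the boundary term by (F2) and apply Gronwall's lemma. $\square$

For $h\in L^2(X)$, let $Sh\in W$ be the solution of
$$Lw=\lambda w+h,\qquad w(0)=0.$$
The operator $S$ is linear. Lemma 1, applied to $-Sh$, shows that $Sh\ge0$ when $h\ge0$.

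**Proposition 1.** *If $0\le h\in\mathcal L$, then $Sh$ is bounded.*

This fact is classical. We prove it by the level set method of De Giorgi and Stampacchia (see Stampacchia, 1965).

*Proof.* Let $w=Sh$ and $k\ge1$. Denote by $Q_k$ and $\Sigma_k$ the parts of $Q$ and $\Sigma$ where $w>k$, and put $m(k)=|Q_k|^{1/\sigma}+|\Sigma_k|^{1/\tau}$. The function $z=w-k$ satisfies $Lz\le\lambda z+k(\lambda+h)$. Hence (5), Hölder's inequality and (F3) give
$$\|z^+\|_E\le Ck\big(|Q_k|^{1-1/q-1/\sigma}+|\Sigma_k|^{1-1/r-1/\tau}\big),$$
with $C$ independent of $k$. Condition (3) says that $1-1/q>2/\sigma$ and $1-1/r>2/\tau$. Also, (F3) gives $(k'-k)m(k')\le C\|z^+\|_E$ for $k'>k$. So there are $\delta,C_*>0$ such that

$$(k'-k)\,m(k')\le C_*\,k\,m(k)^{1+\delta}\qquad\text{whenever }k'>k\ge1\text{ and }m(k)\le1.\tag{6}$$

Choose $k_0\ge1$ with $m(k_0)\le1$, and set $k_{i+1}=k_i(1+2C_*2^{-i\delta})$. By (6) and induction, $m(k_i)\le2^{-i}$. The $k_i$ increase to a finite limit $k_\infty$, so $m(k_\infty)=0$. $\square$

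### 2.2 State equation

The next lemma produces the states, the adjoint state and the comparison between two states. It combines two familiar devices, a supersolution and Schauder's theorem for a truncated equation. For the latter see, for instance, (Casas and Wachsmuth, 2022).

**Lemma 2.** *Let $d:X\times\mathbb R\to\mathbb R$ be a Carathéodory function such that $z\mapsto d(\xi,z)+\lambda z$ is nondecreasing, $d(\cdot,z)\in L^2(X)$ for each $z\in\mathbb R$, and $d(\cdot,0)\in\mathcal L$. Let $z_0\in L^\infty(\Omega)$ and $K=\|z_0\|_\infty$. Then*
$$Lz+d(\cdot,z)=0,\qquad z(0)=z_0\tag{7}$$
*has exactly one solution in $W\cap L^\infty(Q)$, and*
$$|z|\le w:=K+S\big(|d(\cdot,0)|+\lambda K\big).$$

*Proof.* By Proposition 1, $0\le w\le k$ for some constant $k$. Moreover $Lw=\lambda w+|d(\cdot,0)|$ and $w(0)=K$.

For $\zeta\in L^2(X)$, put $\Pi\zeta=\max(-w,\min(\zeta,w))$ and solve $Lz=-d(\cdot,\Pi\zeta)$, $z(0)=z_0$. By monotonicity, the right-hand side is dominated by $|d(\cdot,k)|+|d(\cdot,-k)|+2\lambda k\in L^2(X)$. By (F2), the map $\zeta\mapsto z$ is therefore continuous on $L^2(X)$ and has relatively compact range. Schauder's theorem gives a fixed point $z\in W$.

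On $\{z>w\}$ we have
$$L(z-w)=-d(\cdot,w)-\lambda w-|d(\cdot,0)|\le0,$$
so $z\le w$ by Lemma 1. In the same way $-z\le w$. Thus $\Pi z=z$, and $z$ solves (7).

If $z_1,z_2$ are bounded solutions, then $L(z_1-z_2)\le\lambda(z_1-z_2)$ on $\{z_1>z_2\}$. Lemma 1 gives $z_1\le z_2$, and equality follows by symmetry. $\square$

We now regard a control as one function $c=(u,v)$ on $X$. Let $b$ denote $f$ on $Q$ and $g$ on $\Sigma$, and let $\Phi$ denote $F$ on $Q$ and $G$ on $\Sigma$. Equation (2) becomes $Ly+b(y,c)=0$, $y(0)=y_0$.

**Theorem 1.** *Assume (3), (A1) and (A2). For each $c\in\mathcal L$, equation (2) has exactly one solution $y_c\in W\cap L^\infty(Q)$. For $c,\bar c\in\mathcal L$,*
$$|y_c-y_{\bar c}|\le S\big(|b(y_{\bar c},c)-b(y_{\bar c},\bar c)|\big).\tag{8}$$

*Proof.* Apply Lemma 2 first with $d(\cdot,z)=b(z,c)$ and $z_0=y_0$. Then apply it with $d(\cdot,z)=b(y_{\bar c}+z,c)-b(y_{\bar c},\bar c)$ and $z_0=0$, for which the solution is $y_c-y_{\bar c}$. $\square$

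We write $J(c)$ for the cost (1) of $(y_c,c)$.

**Remark 1.** Raymond and Zidani take their states in $W\cap C(\bar Q)$. These are the same states, because $y_c$ is continuous. This fact is not used below, but it is quickly checked.

We may take $q,r$ finite. By Proposition 1 and the closed graph theorem, $S:\mathcal L\to L^\infty(Q)$ is bounded. For $h\in C_c^\infty(Q)\times C_c^\infty(\Sigma)$, the function $Sh$ is a classical solution, continuous on $\bar Q$ (Ladyzhenskaya et al., 1968, Chapter IV, §5). By density, $S\mathcal L\subset C(\bar Q)$. For $\zeta\in C^\infty(\bar\Omega)$, the function
$$e=y_c-\zeta-S\big((L-\lambda)(y_c-\zeta)\big)$$
solves $Le=\lambda e$, $e(0)=y_0-\zeta$. Lemma 2 gives $|e|\le(1+\lambda S1)\|y_0-\zeta\|_\infty$. Hence $y_c$ is a uniform limit of continuous functions.

### 2.3 Pontryagin principles

The two Hamiltonians are
$$H_Q(y,u,p)=F(y,u)-pf(y,u),\qquad H_\Sigma(y,v,p)=G(y,v)-pg(y,v).$$

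**Theorem 2** (Raymond and Zidani). *Assume (3) and (A1)–(A3), and let $(\bar y,\bar u,\bar v)$ be optimal for (P). Then the adjoint problem*
$$\begin{aligned}-\frac{\partial p}{\partial t}+Ap+f'_y(\bar y,\bar u)p&=F'_y(\bar y,\bar u)&&\text{in }Q,\\ \frac{\partial p}{\partial n_A}+g'_y(\bar y,\bar v)p&=G'_y(\bar y,\bar v)&&\text{on }\Sigma,\\ p(T)&=\ell'(\bar y(T))&&\text{in }\Omega\end{aligned}\tag{9}$$
*has a solution $\bar p\in W\cap L^\infty(Q)$, and*
$$H_Q(\bar y,\bar u,\bar p)=\min_{u\in K_U}H_Q(\bar y,u,\bar p)\quad\text{a.e. in }Q,\tag{10}$$
$$H_\Sigma(\bar y,\bar v,\bar p)=\min_{v\in K_V}H_\Sigma(\bar y,v,\bar p)\quad\text{a.e. on }\Sigma.\tag{11}$$

The original proof adapts the intermediate adjoint states of Bonnans and Casas (1991). A second method, used by Casas (1997) and by Raymond and Zidani (1998), spreads the perturbation over specially constructed sets and expands the state by means of the linearized equation. That method also handles state constraints, which are not considered here.

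Step i) below is the classical increment formula with a fixed adjoint state, which goes back to Rozonoer (1959) for ordinary differential equations. Wachsmuth (2024) uses such a formula in a short proof for a linear elliptic equation with a quadratic tracking term. There the remainder is quadratic, and an $L^2$ estimate analogous to (16) is enough. For data that are only $C^1$, the remainder need not be quadratic. What is added here is the summation over a partition, together with the bound (15). I do not know of an earlier use of this argument.

*Proof of Theorem 2.* Let $\bar c=(\bar u,\bar v)$, and let $c$ be any admissible control. For $n=2,4,8,\dots$, cut $X$ into the slices
$$X_j=X\cap\{(j-1)T/n\le t<jT/n\},\qquad1\le j\le n.$$
Let $c_j$ be the admissible control equal to $c$ on $X_j$ and to $\bar c$ elsewhere. Put $y_j=y_{c_j}$ and $z_j=y_j-\bar y$. Without using the optimality of $\bar c$, we shall prove that

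$$\lim_{n\to\infty}\sum_{j=1}^n\big[J(c_j)-J(\bar c)\big]=\int_X\big[H(\bar y,c)-H(\bar y,\bar c)\big],\tag{12}$$

where $H(y,c)=\Phi(y,c)-\bar p\,b(y,c)$.

**i) The increment formula.** After time is reversed, (9) is a case of Lemma 2, with $d(\cdot,p)=b'_y(\bar y,\bar c)p-\Phi'_y(\bar y,\bar c)$. This gives $\bar p\in W\cap L^\infty(Q)$. Let $z\in W$ satisfy $z(0)=0$ and $Lz\in L^2(X)$. Testing (9) with $z$ and integrating by parts in time, we get

$$\int_X\bar p\,Lz=\int_XH'_y(\bar y,\bar c)\,z+\int_\Omega\ell'(\bar y(T))\,z(T).\tag{13}$$

Since $Lz_j=b(\bar y,\bar c)-b(y_j,c_j)$, we have
$$\Phi(y_j,c_j)-\Phi(\bar y,\bar c)=H(y_j,c_j)-H(\bar y,\bar c)-\bar p\,Lz_j.$$
Integrating this identity and using (13) gives

$$J(c_j)-J(\bar c)=\int_{X_j}\big[H(y_j,c)-H(y_j,\bar c)\big]+\int_XR(z_j)+\int_\Omega R_T(z_j(T)),\tag{14}$$

where, for $z\in\mathbb R$,
$$R(z)=H(\bar y+z,\bar c)-H(\bar y,\bar c)-H'_y(\bar y,\bar c)z,$$
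$$R_T(z)=\ell(\bar y(T)+z)-\ell(\bar y(T))-\ell'(\bar y(T))z.$$
These two functions depend on neither $j$ nor $n$. At almost every point, each is $o(|z|)$ as $z\to0$.

**ii) Two bounds on the state increments.** Let $h=|b(\bar y,c)-b(\bar y,\bar c)|\in\mathcal L$ and $w_j=S(h1_{X_j})$. By (8), $|z_j|\le w_j$. Since $S$ is linear,

$$\sum_j|z_j|\le\sum_jw_j=Sh\le M:=\|Sh\|_\infty.\tag{15}$$

This holds a.e. on $X$, and a.e. in $\Omega$ at time $T$.

Next, (5), Hölder's inequality and (F3) give
$$\|w_j\|_E^2\le C\int_{X_j}hw_j\le C\|h\|_{L^2(X_j)}\,|X_j|^{1/2-1/\tau}\,\|w_j\|_E.$$
As $|X_j|=|X|/n$ and $1-2/\tau=1/(N+1)$, it follows that

$$\int_X\sum_jz_j^2+\int_\Omega\sum_jz_j(T)^2\le C\sum_j\|w_j\|_E^2\le Cn^{-1/(N+1)}\|h\|^2_{L^2(X)}.\tag{16}$$

The right-hand side is summable over $n=2,4,8,\dots$. Hence $\max_j|z_j|\to0$ a.e. on $X$, and $\max_j|z_j(T)|\to0$ a.e. in $\Omega$.

**iii) Summation.** Let $\hat y_n$ be the function on $X$ equal to $y_j$ on $X_j$. Adding the identities (14), we obtain
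$$\sum_j\big[J(c_j)-J(\bar c)\big]=\int_X\big[H(\hat y_n,c)-H(\hat y_n,\bar c)\big]+\int_X\sum_jR(z_j)+\int_\Omega\sum_jR_T(z_j(T)).$$
By step ii), $|\hat y_n-\bar y|\le M$ and $\hat y_n\to\bar y$ a.e.

At almost every point of $X$ and for any $\varepsilon>0$, we have $|R(z_j)|\le\varepsilon|z_j|$ for all $j$ once $n$ is large. Then (15) gives $\sum_j|R(z_j)|\le\varepsilon M$. Thus $\sum_jR(z_j)\to0$ a.e., and likewise $\sum_jR_T(z_j(T))\to0$ a.e.

For $|z|\le M$, hypotheses (A1)–(A3) and the mean value theorem give
$$|R(z)|\le C(1+|\bar p|)(1+|\bar c|)|z|,\qquad|R_T(z)|\le C|z|.$$
By (15), the integrand on $\Omega$ is therefore bounded independently of $n$. By (15), (A1) and (A2), both integrands on $X$ are dominated by
$$C(1+|\bar p|)(1+|c|+|\bar c|)\in L^1(X).$$
Dominated convergence proves (12).

**iv) Conclusion.** Since $\bar c$ is optimal, every term on the left of (12) is nonnegative. So the integral on the right is nonnegative for every admissible $c$.

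Fix $u\in K_U$. Let $B\subset Q$ be the set where $H(\bar y,u)<H(\bar y,\bar c)$, and take $c=u$ on $B$ and $c=\bar c$ elsewhere. The sign of the integral forces $|B|=0$. Letting $u$ run through a countable dense subset of $K_U$ and using the continuity of $H_Q$ in $u$, we obtain (10). The same choice with $v\in K_V$ and $B\subset\Sigma$ gives (11). $\square$

**Remark 2.** The summation needs neither (3) nor a bounded adjoint state. Suppose only that $q,r\ge2$, and pose (P) over the admissible triples whose state lies in $W\cap L^\infty(Q)$. Then an optimal triple satisfies (10) and (11) for some $\bar p\in L^2(X)$ that solves (9) in the following transposed sense: (13) holds for all bounded $z\in W$ with $z(0)=0$ and $Lz\in L^2(X)$.

To see this, note that Lemma 2 remains available when $d(\cdot,0)$ is bounded. Replace $b'_y(\bar y,\bar c)$ and $\Phi'_y(\bar y,\bar c)$ by zero where $|\bar c|>k$. Lemma 2 gives adjoint states $p_k$ dominated by one function in $L^2(X)$, and a weak limit $\bar p$ satisfies (13) for bounded $z$. In step iv), use $B\cap\{|\bar c|\le k\}$ in place of $B$, for each $k$. Then $h$ is bounded, so Lemma 2 supplies the $z_j$ and the bounds $|z_j|\le w_j$. Steps i)–iii) go through, since the dominating function in iii) is a product of two $L^2$ functions.

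Formula (12) also gives the approximate principle of Raymond and Zidani, by the method of Ekeland (1974).

**Theorem 3.** *Assume (3) and (A1)–(A4), and let $\epsilon,\alpha>0$. There is an admissible triple $(\bar y,\bar u,\bar v)$ of cost at most $\inf(\mathrm P)+\epsilon^2$ such that, with $\bar p$ given by (9),*
$$H_Q(\bar y,\bar u,\bar p)\le H_Q(\bar y,u,\bar p)+\epsilon\quad\text{a.e. in }Q,\ \text{ for all }u\in K_U\cap[-\alpha,\alpha],$$
$$H_\Sigma(\bar y,\bar v,\bar p)\le H_\Sigma(\bar y,v,\bar p)+\epsilon\quad\text{a.e. on }\Sigma,\ \text{ for all }v\in K_V\cap[-\alpha,\alpha].$$

*Proof.* Choose an admissible $c^0$ with $J(c^0)\le\inf(\mathrm P)+\epsilon^2$. Let $\mathcal C$ be the set of admissible $c$ with $|c|\le\alpha+|c^0|$, equipped with the distance $\rho(c,c')=|\{c\ne c'\}|$. It is complete, because a sequence with summable successive distances is eventually constant at almost every point.

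If $c^k\to c$ in $\mathcal C$, then (8) gives
$$|y_{c^k}-y_c|\le C\,S\big((1+\alpha+|c^0|)1_{\{c^k\ne c\}}\big).$$
So the states are uniformly bounded, and they converge in $L^2(X)$ and, at time $T$, in $L^2(\Omega)$. By dominated convergence, $J$ is continuous on $\mathcal C$.

Ekeland's principle now provides $\bar c\in\mathcal C$ with $J(\bar c)\le J(c^0)$ and $J(c)-J(\bar c)\ge-\epsilon\rho(c,\bar c)$ for all $c\in\mathcal C$. For $c\in\mathcal C$, the controls $c_j$ lie in $\mathcal C$ and $\sum_j\rho(c_j,\bar c)=\rho(c,\bar c)$. Hence (12) gives
$$\int_{\{c\ne\bar c\}}\big[H(\bar y,c)-H(\bar y,\bar c)+\epsilon\big]\ge0.$$
Conclude as in step iv), with $B$ the set where $H(\bar y,u)+\epsilon<H(\bar y,\bar c)$, and similarly on $\Sigma$. $\square$
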